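# Parameters of Adelic Neural Networks Are Conserved Place by Place

Claude

*Autonomous unpublished manuscript*

## Abstract

Adelic networks combine real and $p$-adic computation, on the premise that the completions of $\mathbb Q$ carry different inductive biases. Universal approximation cannot test this premise, and separations for raw inputs may disappear once the inputs are re-embedded. We determine when parameters at one completion can replace parameters at another. Let $g$ be any analytic model over $\mathbb R$ or $\mathbb Q_p$, of functional dimension $r$, and ask a network to tell exact outputs of $g$ from outputs shifted by $t$. The network may use any embedding, any tame activations, gates between all completions, and any fixed number of parameters at the other completions. If $r\ge2$ and it has fewer than $r$ parameters in the field of $g$, its accuracy tends to $1/2$ as $t\to0$. With $r$ parameters there, accuracy $1$ is attained. If $r\le1$, every completion solves the task. In particular, no fixed amount of real or $q$-adic capacity saves a single $p$-adic parameter of a character network.

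## 1 Introduction

A real neuron tests the sign of an affine form, and a $p$-adic neuron tests its divisibility. Guigon et al. (2026) propose to use both in one network, and prove a universal approximation theorem on $\mathbb R^{d_0}\times\prod_i\mathbb Q_{p_i}^{d_i}$. Their motivation is that the two geometries are complementary. Parity supports this view: one $2$-adic neuron computes it, and no real linear classifier does (Salazar et al., 2026).

**Complementarity, and why it is not obvious.** The parity example depends on how the input is presented. After digit reversal, every $p$-adic ball is a real interval. Conversely, real comparisons can be made with $p$-adic valuations. Networks usually begin with a learnt embedding, so a meaningful separation has to hold for every embedding. A designer also needs to know how many parameters to put in each field, and whether a large real network can make up for a small $p$-adic one. Capacity arguments bound the total number of parameters, but do not say in which field they must lie.

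**Contributions.**

- **A conservation theorem (Theorem 1).** Verifying the outputs of an analytic model of functional dimension $r\ge2$ takes exactly $r$ parameters in the field of the model. With fewer, every fixed architecture is asymptotically at chance level, uniformly over embeddings. Models with $r\le1$ are the only ones that can be moved to another field.
- **Two elimination principles (Propositions 1 and 2).** We measure a family of classifiers by the number of examples needed to locate the model's parameter on one of their decision boundaries. A variable in the model's own field costs at most one example. Variables in other fields never make one example sufficient.
- **Consequences for design (Section 5).** The budgets of different fields add up. Ball gates on fixed features supply no $p$-adic capacity for this task, however many are used.

## 2 Background

**Tame maps.** Fix an o-minimal expansion of $\mathbb R_{\mathrm{an},\exp}$ (van den Dries et al., 1994). A real set or map is *tame* if it is definable in this structure. ReLU, sigmoid, softmax and layer normalisation are tame. Over $\mathbb Q_q$, *tame* means globally subanalytic (Denef and van den Dries, 1988). This covers rational maps, ball indicators, the ReLU of Kiss and Pál (2026) and the characters of Mihara (2026). We use three facts.

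**(T1)** (van den Dries, 1998, Chapter 3.) For a tame $A\subset\mathbb R^{n}\times\mathbb R$, there are finitely many tame sets $A_j$ and functions $\gamma_j$ such that membership of $(z,z')$ in $A$ is determined by the values $\mathbf 1_{A_j}(z)$ and $\operatorname{sgn}(z'-\gamma_j(z))$.

**(T2)** (Cluckers, 2004, Theorem 2.3.) Let $\Phi$ be a tame function on a tame subset of $\mathbb Q_q^{n}\times\mathbb Q_q$. Its domain has a finite partition into sets
$$\{z\in A,\quad |\gamma_1(z)|<|z'-\gamma(z)|<|\gamma_2(z)|,\quad z'-\gamma(z)\in\lambda P_M\},$$
on each of which $|\Phi|=|\delta(z)|\,|(z'-\gamma(z))/\lambda|^{a/M}$. Here $A,\gamma,\gamma_1,\gamma_2,\delta$ are tame, $a\in\mathbb Z$, $P_M$ is the group of nonzero $M$-th powers, and either inequality may be absent. If $\lambda=0$, then $|\Phi|=|\delta|$.

**(T3)** Over either kind of field $K$, the fibres of a tame set form a class of finite VC dimension, and the finite fibres have bounded size. Infinite tame subsets of $K$ have interior. Tame surjections have tame sections. For $r\ge1$, a nonempty tame set of dimension at most $r$ is a tame image of $K^r$. See the works above, van den Dries et al. (1999) and Aschenbrenner et al. (2016, Theorem 7.2).

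**Comparison up to embedding.** Lower bounds valid for every embedding are classical for linear classifiers (Ben-David et al., 2002; Forster, 2002). The closest general notion is the trace definability of Walsberg (2025), which compares structures through exact encodings of their definable sets. We know of no published bound that locates the parameters of a mixed architecture in a given field.

**Methods.** Our simple families adapt the homogeneous partitions of Alon et al. (2005) and Chernikov and Starchenko (2018) to posterior measures, which are singular. Lemma 3(i) uses the minimax and net argument of Alon et al. (2006). Appendix D extracts an additive law from incidences, in the spirit of web geometry and of Elekes and Szabó (2012). It ends with a variant of the linearity test of Blum et al. (1993).

## 3 Notations

**Places.** A *place* $v$ is a prime or $\infty$, with $\mathbb Q_\infty=\mathbb R$. Fix $v$ and put $F=\mathbb Q_v$, $\mathcal O_\rho=\{z\in F:|z|\le\rho\}$ and $\mathcal O=\mathcal O_1$. The letter $K$ denotes any completion. A *step function* is a Borel map with finite range.

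**Models.** Let $X=\mathcal O^d$ and $\Theta=\mathcal O^m$, with their uniform measures. An *analytic model* is a map $g:X\times\Theta\to F$ that is real-analytic near the cube if $v=\infty$, and is given by one convergent power series otherwise. Its *functional dimension* (compare Grigsby et al., 2022) is
$$r=\max_\theta\ \dim\operatorname{span}\{\nabla_\theta g(x,\theta):x\in X\}.$$

**Architectures.** An *architecture* $\mathcal N$ is a finite straight-line program whose registers each belong to one place. The initial registers are *features* and *parameters*, and $W_v$ is the number of parameters at $v$. There are three kinds of steps.

- A *local step* applies a tame function to registers at one place.
- A *gate* tests whether registers at one place lie in a tame set, and writes $0$ or $1$ at any place.
- A *norm step* writes the norm $|z|_q$ of a $q$-adic register into a real register.

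The last step is a gate. Its value on features $\mathbf u$ and parameters $\mathbf w$ is $\mathcal N(\mathbf u,\mathbf w)$.

**Verification.** Draw $\theta\in\Theta$ and $x\in X$ independently and put $y=g(x,\theta)$. For $t\in F^\times$, define
$$\operatorname{Adv}(t)=\sup_{u,w}\Big(\Pr\big[\mathcal N(u(x,y),w(\theta))=1\big]-\Pr\big[\mathcal N(u(x,y+t),w(\theta))=1\big]\Big).$$
The supremum is over step functions $u$ from $X\times F$ to the features and $w$ from $\Theta$ to the parameters. Thus $u$ is an embedding table of any size, and $w$ is any way of setting the weights with full knowledge of $\theta$. Both may depend on $t$. With balanced classes, the optimal accuracy is $(1+\operatorname{Adv}(t))/2$.

## 4 Conservation theorem

> **Theorem 1 (Conservation of parameters).** Let $g$ be an analytic model over $\mathbb Q_v$ of functional dimension $r$.
>
> 1. Suppose $r\ge2$. Let $\mathcal N$ be any architecture with $W_v<r$, having no norm steps if $v=\infty$. Then $\operatorname{Adv}(t)\to0$ as $t\to0$.
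> 2. Some architecture over $\mathbb Q_v$ alone, with $W_v=r$, has $\operatorname{Adv}(t)=1$ for all $t\ne0$.
> 3. If $r\le1$, then at every place some architecture with at most one parameter has $\operatorname{Adv}(t)=1$ for all $t\ne0$.

The theorem follows from the intermediate results below. Lemmas 1–3 are proved in Appendix A, and Propositions 1 and 2 in Appendices B–D. We assume $r\ge2$ except in the proofs of parts 2 and 3.

**Posteriors.** A *$k$-sample* is a tuple $\ell=((x_1,y_1),\dots,(x_k,y_k))$. We write $\ell+t$ for the sample with $y_k$ replaced by $y_k+t$. A random $k$-sample has independent uniform $\theta,x_1,\dots,x_k$ and $y_j=g(x_j,\theta)$. Let $\nu_\ell$ be the conditional law of $\theta$ given $\ell$. For a finite collection of Borel sets $B_\varphi\subset\Theta$, put
$$\|B_\varphi\|_k=\mathbb E\max_\varphi\nu_\ell(B_\varphi)=\sup\ \Pr[\theta\in B_{\varphi(\ell)}],$$
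where the supremum is over measurable choices $\ell\mapsto\varphi(\ell)$. This quantity is nondecreasing in $k$ and subadditive under unions.

**Lemma 1 (Posteriors).**

(i) For $k\le r$, the gradients $\nabla_\theta g(x_j,\theta)$, $j\le k$, are independent almost everywhere.

(ii) For $1\le k<r$, there is a coordinate direction $e$ of $X$ such that this remains true after adjoining $\nabla_\theta\partial_eg(x_k,\theta)$.

(iii) For $1\le k<r$, two conditionally independent draws $\theta,\theta'$ from a random $\nu_\ell$ have an absolutely continuous joint law. If $f_i\to f$ weak-$*$ in $L^\infty(\Theta)$, then $\nu_\ell(f_i)\to\nu_\ell(f)$ in mean square.

**Simple families.** From now on, objects depend on a hidden index $i$, which will stand for the pair $(u,w)$. *Bounded* means of size bounded independently of $i$. A *family* consists of a finite set of step functions on $\Theta$ for each $i$.

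Let $\mathcal P$ be a finite Borel partition of $\Theta$, and $\mathcal A$ a finite set of positive step functions containing $1$. A complex function $\varphi$ is *explained* on a cell $U$ if $\varphi=c\alpha$ on $U$ for some $c\in\mathbb C$ and $\alpha\in\mathcal A$. Let $B(\varphi)$ be the union of the other cells. For indicators and signs, explained means constant.

**Definition 1.** A complex-valued family is *$k$-simple* if, for every $\varepsilon>0$, there are bounded $\mathcal P$ and $\mathcal A$ with $\|B(\varphi)\|_k\le\varepsilon$.

**Lemma 2 (Closure).** Let $1\le k<r$.

(i) $k$-simplicity is preserved by bounded unions, products, real powers of moduli and phases $\varphi/|\varphi|$, with $0$ sent to $0$. It is also preserved by Boolean functions of boundedly many phases.

(ii) *(Patching.)* Suppose that for every $\varepsilon$ there are a bounded partition, a $k$-simple family $\mathcal G'$, and unions of cells $E(\varphi)$ with $\|E(\varphi)\|_k\le\varepsilon$, such that on each cell outside $E(\varphi)$ the function $\varphi\in\mathcal G$ is a constant multiple of a member of $\mathcal G'$. Then $\mathcal G$ is $k$-simple.

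(iii) If $\{\varphi\}$ and $\{\varphi'\}$ are $k$-simple, so is $\{\operatorname{sgn}(|\varphi|-c|\varphi'|):c>0\}$.

**Leading terms.** On $\mathbb R$, let $\operatorname{lt}_N=\operatorname{sgn}$, and write $z_0\preceq z$ if $z_0$ lies on the closed segment from $0$ to $z$. On $\mathbb Q_q$, write $z_0\preceq z$ if $|z_0|\le|z|$. Put $\operatorname{lt}_N0=0$ and $\operatorname{lt}_Nz=|z|\exp(2\pi\mathrm i\,c/q^N)$, where $c$ is the unit part of $z$ modulo $q^N$. Let $\operatorname{lt}=\operatorname{lt}_1$. In both fields $\preceq$ is transitive, and
$$z_0\not\preceq z\iff\operatorname{lt}(z_0-z)=\operatorname{lt}(z_0)\ne0.\tag{1}$$

A $K$-valued family $\mathcal H$ is *$k$-simple* if $\{\operatorname{lt}_Nh\}$ is $k$-simple for every $N$. Put $\partial\mathcal H=\{h-h':h,h'\in\mathcal H\}$. For $\Lambda\subset\mathcal H$, put
$$V_\Lambda(h)=\{\theta:\text{no }h_0\in\Lambda\text{ satisfies }h_0(\theta)\preceq h(\theta)\}.$$
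We call $\mathcal H$ *$k$-dominated* if, for every $\varepsilon$, some bounded $\Lambda$ has $\|V_\Lambda(h)\|_k\le\varepsilon$.

A *tame family in $n$ variables* over $K$ has the form $\{\theta\mapsto\Phi(\mathbf u,w(\theta))\}_{\mathbf u}$ for a fixed tame function $\Phi$. The step function $w:\Theta\to K^n$ and the finite set of values $\mathbf u$ depend arbitrarily on $i$.

**Lemma 3 (Domination).**

(i) Tame families are $0$-dominated.

Now let $1\le k<r$ and let $\partial\mathcal H$ be $k$-simple.

(ii) For bounded $\Lambda$, the indicators of the sets $V_\Lambda(h)$ form a $k$-simple family.

(iii) If $\mathcal H$ is $k$-dominated, then it is $k$-simple.

**Proposition 1 (Any place).** Let $1\le k<r$. If $\mathcal H$ is $(k-1)$-dominated and $\partial\mathcal H$ is $(k+1)$-simple, then $\mathcal H$ is $k$-dominated.

**Proposition 2 (A different place).** Let $K\ne F$. If $\mathcal H$ is $0$-dominated and $\partial\mathcal H$ is $1$-simple, then $\mathcal H$ is $1$-dominated.

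**Proposition 3 (Tame families).** A tame family in $n$ variables over $K$ is $(r-n)$-simple if $n<r$. If $K\ne F$, it is $1$-simple for every $n$.

*Proof.* We use induction on $n$. For $n=0$ the functions are constant, hence $k$-simple for all $k$. Let $n\ge1$, and put $k=r-n$ for the first claim and $k=1$ for the second.

Write $w=(w',w_n)$. For a tame $\gamma$, consider $\mathcal H=\{w_n-\gamma(\mathbf u,w')\}_{\mathbf u}$. The variable $w_n$ cancels in differences, so $\partial\mathcal H$ is a tame family in $n-1$ variables. It is $(k+1)$-simple in the first case and $1$-simple in the second. By Lemma 3(i), $\mathcal H$ is $0$-dominated. Applying Proposition 1 successively for $1,\dots,k$, or Proposition 2 once, shows that it is $k$-dominated. By Lemma 3(iii), it is $k$-simple.

For $K=\mathbb R$, conclude by (T1) and Lemma 2(i).

Let $K=\mathbb Q_q$. Membership of $h\in\mathcal H$ in $\lambda P_M$ is determined by the phase of $\operatorname{lt}_Nh$, for large $N$, and by $\log_q|h|$ modulo $M$. On an explained cell, the latter becomes constant after refining by the residues of $\lfloor\log_q\alpha\rfloor$ for $\alpha\in\mathcal A$. Hence (T2), Lemma 2 and the induction hypothesis show that indicators of tame sets in $n$ variables are $k$-simple. By patching, so is $|\Phi|$. Finally, the numbers with unit part $1$ modulo $q^N$ form a subgroup of finite index, which contains some $P_M$. The level sets of the phase of $\operatorname{lt}_N\Phi$ are therefore tame, and $\operatorname{lt}_N\Phi$ is $k$-simple. ∎

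*Proof of Theorem 1.* **Part 1.** Let $i$ run over all pairs $(u,w)$. For $\mathbf u$ in the range of $u$, let $\varphi_1^{\mathbf u},\dots,\varphi_J^{\mathbf u}$ be the results of the successive gates and norm steps, as functions of $\theta$. We show by induction that each family $\{\varphi_j^{\mathbf u}\}_{\mathbf u}$ is $1$-simple.

The function $\varphi_j$ is a tame indicator, or the norm of a tame function, at one place $K$. Its arguments are the features, the parameters and the earlier results written at that place. On a cell where the earlier results are explained, the gates are constants and the norms have the form $c\alpha(\theta)$. Append the constants to $\mathbf u$ and the functions $\alpha$ to $w$. On this cell, $\varphi_j$ then comes from one of boundedly many tame families over $K$.

New variables $\alpha$ occur only if $K=\mathbb R\ne F$. So either $K\ne F$, or there are $W_v<r$ variables. Proposition 3 and patching complete the induction.

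Fix $\varepsilon$, take a bounded partition $\mathcal P$ for the output $\varphi_J$, and pick a point $\theta_U$ in each cell $U$. Replace $w(\theta)$ by $w(\theta_U)$ for $\theta\in U$. This changes each probability in $\operatorname{Adv}(t)$ by at most $\varepsilon$, because both $u(\ell)$ and $u(\ell+t)$ are functions of $\ell=(x,y)$.

By Lemma 1(i), $\ell$ has a density $\pi$. Put $\pi_U(\ell)=\nu_\ell(U)\pi(\ell)$. The difference of the two probabilities is at most
$$2\varepsilon+\sum_{U\in\mathcal P}\|\pi_U-\pi_U(\cdot-t)\|_{L^1}.$$
By Lemma 1(iii), the functions $\pi_U$, for all Borel $U$, form a relatively compact subset of $L^1(X\times F)$. Translation is uniformly continuous on such a set. Since $\mathcal P$ is bounded, $\limsup_{t\to0}\operatorname{Adv}(t)\le2\varepsilon$.

**Part 2.** If $r=0$, then $g$ does not depend on $\theta$ and the embedding can supply the answer, at any place. Let $r\ge1$. The ring of analytic functions on $\Theta^2$ is Noetherian, so finitely many evaluations $E(\theta)=(g(x_j,\theta))_j$ determine $g(\cdot,\theta)$. The Jacobian of $E$ has rank at most $r$, so $\dim E(\Theta)\le r$. By (T3), there are tame maps $G$ and $\beta:\Theta\to F^r$ with $g(x,\theta)=G(x,\beta(\theta))$.

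Use the gate $|y-G(x,\beta)|<|t|/2$, with features $(x,y,t)$ and parameters $\beta$. Since $g$ is uniformly continuous, the gate remains correct when $x$, $y$ and $\theta$ are rounded to sufficiently fine finite sets.

**Part 3.** Let $r=1$ and $R(x,y)=\{\beta\in F:G(x,\beta)=y\}$. By (T3), the finite sets $R(x,y)$ have at most $C$ elements. For fixed $x$, only countably many $y$ give an infinite set, since such sets have disjoint nonempty interiors. So almost surely $R(x,y)$ is finite and contains $\beta(\theta)$, whereas $R(x,y+t)$ never contains it.

Partition $F$ into finitely many Borel pieces, labelled by positive integers. Let $w(\theta)$ be the label of $\beta(\theta)$. Let $u(x,y)$ list the labels of $R(x,y)$ when this set is finite, with zeros filling the remaining slots among $C$. Accept if $w$ occurs in the list. This architecture exists at every place, and its error tends to $0$ as the partition is refined. ∎

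## 5 Architecture

### 5.1 Parameter budgets

Say that $\mathcal N$ *verifies* $g$ if $\operatorname{Adv}(t)$ does not tend to $0$.

**Corollary 1.** Let $S$ be a finite set of places, and for $v\in S$ let $g_v$ be an analytic model over $\mathbb Q_v$ of functional dimension $r_v\ge2$. There is an architecture without norm steps, with budget $(W_v)$, that verifies every $g_v$ if and only if $W_v\ge r_v$ for every $v\in S$.

*Proof.* Necessity is part 1 of Theorem 1. For sufficiency, run the architectures of part 2 side by side, and let a feature select the output. ∎

Let $d\ge1$. The affine model $a\cdot x+b$ has $r=d+1$. The character network $\sum_{j\le H}c_j\chi(a_j\cdot x+b_j)$, with $\chi$ analytic and injective, has $r=H(d+1)$. Indeed, the biases can be absorbed into the $c_j$, and the functions $\chi(a_j\cdot x)$ and $x_l\chi(a_j\cdot x)$ are independent for distinct $a_j$. Verifying this network thus takes exactly $H(d+1)$ parameters at $p$, whatever is available elsewhere.

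### 5.2 Ball gates

The real branch of Guigon et al. (2026) is a sum $\sum_U\mathbf 1_U(\mathbf z)f_U(\mathbf x)$ over a partition or a cover by balls.

**Corollary 2.** Fix the primes, the number of balls and a tame architecture for the experts $f_U$. For all choices of embedding, centres, radii and weights, thresholds of this real branch are asymptotically at chance level on every $p$-adic analytic model with $r\ge2$.

*Proof.* Order the finitely many values of each $q$-adic feature block lexicographically by digits, so that balls become intervals. Replace the block by its rank in this order, and each ball by two real endpoints per prime. This gives a fixed architecture with $W_p=0$, to which Theorem 1 applies. ∎

A single gate applied to a trainable form $y-a\cdot x-b$, on the other hand, verifies the affine model. For this task, primes help only when trainable arithmetic precedes the gate.

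### 5.3 Analysis

- *Norm steps convert parameters in one direction.* With a real feature $\varepsilon$, the quantity $\varepsilon\log_q|w|_q$ can be any integer multiple of $\varepsilon$. A $q$-adic parameter can thus act as a real one, which explains the hypothesis for $v=\infty$. Theorem 1 rules out the converse.
- *Berkovich radii do not replace centres.* With polynomial stages, the forward pass of Salazar et al. (2026) computes radii as maxima of norms times monomials in earlier radii. This uses only local steps and norm steps. So $r$ trainable $p$-adic centres are still needed.
- *Fourier gates must be excluded.* The sign of $\cos(2\pi\{wu\}_q)$ can be prescribed freely at $u=q^{-3},q^{-6},\dots,q^{-3n}$, by choosing blocks of three digits of $w$. One such parameter stores any finite lookup table, at the price of infinite VC dimension.

## 6 Discussion and Perspectives

**Theoretical scope.** Theorem 1 concerns representation, so its lower bound applies to every training method. It is asymptotic: the architecture is fixed and the precision increases. The proof uses compactness and gives no rate.

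**Growth with the precision.** An architecture that grows as $t\to0$ can emulate another field digit by digit. How fast it must grow when $W_v=r-1$ remains open.

## Appendix A: Preliminaries

*Proof of Lemma 1.* (i) Some $k\times k$ minor is a nonzero analytic function, and its zero set is null.

(ii) Otherwise, for every $e$, all the $(k+1)$-minors vanish identically. Fix generic $\theta,x_1,\dots,x_{k-1}$, and let $G(x)$ be $\nabla_\theta g(x,\theta)$ modulo the first $k-1$ gradients. Then $G\wedge\partial_eG=0$ for all $e$. Ratios of coordinates of $G$ are therefore locally constant, and by the identity theorem $G$ takes its values in one line. This gives $r\le k$, a contradiction.

(iii) By (ii) and symmetry, each pair $(\ell,\partial_eg(x_j,\theta))$ has a density. So almost surely $\partial_eg(x_j,\theta)\ne\partial_eg(x_j,\theta')$ for all $j$. By (i), the values $y_j$ can be used as local coordinates on $\Theta$. Hence $(x_1,\dots,x_k,\theta,\theta')$ has a density on the smooth part of
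$$\{g(x_j,\theta)=g(x_j,\theta')\text{ for all }j\}.$$
Almost everywhere, the $j$-th equation can be solved for the $e$-coordinate of $x_j$. The projection to $(\theta,\theta')$ is thus a submersion almost everywhere, and this pair has a density $\kappa\in L^1$. Finally,
$$\mathbb E\,\nu_\ell(f_i-f)^2=\iint(f_i-f)(\theta)\,(f_i-f)(\theta')\,\kappa(\theta,\theta')\,d\theta\,d\theta'\longrightarrow0,$$
because finite sums of product functions are dense in $L^1$. ∎

*Proof of Lemma 2.* (i) Take common refinements of the partitions, and unions, products or powers of the sets $\mathcal A$. Phases are constant on explained cells.

(ii) If the given partition has $C$ cells, choose a partition for $\mathcal G'$ with error $\varepsilon/C$. For the common refinement, $B(\varphi)$ lies in the union of $E(\varphi)$ and at most $C$ sets $B(\varphi')$. The total error is at most $2\varepsilon$.

(iii) On a cell where both functions are explained, the sign is constant or equals $\operatorname{sgn}(\alpha/\alpha'-c')$. By patching, it suffices to treat $\{\operatorname{sgn}(\gamma-c')\}_{c'}$ for one real step function $\gamma$.

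Cut the range of $\gamma$ into $O(1/\delta)$ intervals, each of which is a single value or has a preimage of measure at most $\delta$. Call preimages of the second kind light. Each sign function is nonconstant on at most one cell, and that cell is light. Moreover,
$$\Big(\mathbb E\max_{U\text{ light}}\nu_\ell(U)\Big)^2\le\mathbb E\sum_{U\text{ light}}\nu_\ell(U)^2=\Pr\Big[(\theta,\theta')\in\bigcup_{U\text{ light}}U\times U\Big].$$
The last set has measure at most $\delta$. By Lemma 1(iii), its probability tends to $0$ with $\delta$, uniformly in $\gamma$. ∎

*Proof of Lemma 3.* (i) For probability measures $\lambda,\lambda'$ on $\mathcal H$, put
$$m_\lambda(h,\theta)=\lambda\{h_0:h_0(\theta)\preceq h(\theta)\},\qquad Q(\lambda,\lambda')=\mathbb E_{h\sim\lambda'}\mathbb E_\theta\,(2\delta-m_\lambda(h,\theta))_+.$$
For fixed $\theta$, the set $\mathcal H$ is a union of at most two $\preceq$-chains. In each chain, the elements with $m_\lambda<2\delta$ have total $\lambda$-mass below $2\delta$, as one sees from the largest of them. Hence $Q(\lambda,\lambda)\le8\delta^2$.

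The function $Q$ is convex in $\lambda$ and linear in $\lambda'$. By the minimax theorem, some $\lambda$ has $Q(\lambda,\lambda')\le8\delta^2$ for all $\lambda'$. Thus $\Pr_\theta[m_\lambda(h,\theta)<\delta]\le8\delta$ for every $h$.

By (T3), the sets $\{h_0:h_0(\theta)\preceq z\}$ have bounded VC dimension. By Haussler and Welzl (1987), some bounded $\Lambda$ meets all those of $\lambda$-mass at least $\delta$. Then $\|V_\Lambda(h)\|_0\le8\delta$.

(ii) For $h_0\in\Lambda$, consider the phases of $\operatorname{lt}_Nh_0$ and $\operatorname{lt}_N(h-h_0)$. If $K=\mathbb Q_q$, consider also the signs of $|h_0|-q^j|h-h_0|$ for $|j|\le N$. The single function $\operatorname{lt}_Nh_0$ is $k$-simple, since it has boundedly many phases. So all these labels are $k$-simple by Lemma 2. By (1), they determine whether $h_0\preceq h$.

(iii) Where $h_0\preceq h$, there is no cancellation in $h=h_0+(h-h_0)$. The labels then determine the phase of $\operatorname{lt}_Nh$. In the $q$-adic case, they also determine which of $|h_0|$ and $|h-h_0|$ equals $|h|$. Choose $\Lambda$ with $\|V_\Lambda(h)\|_k$ small, and patch. ∎

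## Appendix B: The limit of a counterexample

Propositions 1 and 2 are both proved by contradiction, from the same construction. Let $1\le k<r$ and $k'\in\{k,k+1\}$. Assume that $\partial\mathcal H$ is $k'$-simple, and that $\mathcal H$ is $(k-1)$-dominated but not $k$-dominated.

**Partitions.** There are $\varepsilon_0>0$ and a sequence of indices, written $i=1,2,\dots$, such that $\|V_\Lambda(h)\|_k\ge\varepsilon_0$ whenever $|\Lambda|\le i$.

For each *level* $j\ge1$ we choose $\Lambda_j$, $\mathcal A_j$ and $\mathcal P_j$, of sizes bounded in terms of $j$. The sets increase with $j$ and the partitions refine each other. Let $V_j^-(h)$ be the union of the cells of $\mathcal P_j$ contained in $V_{\Lambda_j}(h)$, and $V_j^+(h)$ the union of those meeting it. Let $B_j(h,h')$ be the union of the cells where $\operatorname{lt}(h-h')$ is not explained. By the hypotheses and Lemma 3(ii), we can arrange that
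$$\|V_j^+(h)\|_{k-1}\le2^{-j},\qquad\|V_j^+(h)\setminus V_j^-(h)\|_k\le2^{-j},\qquad\|B_j(h,h')\|_{k'}\le2^{-j}.\tag{2}$$
For fixed $j$ and large $i$, we also have
$$\|V_j^+(h)\|_k\ge\varepsilon_0.\tag{3}$$

**Passing to the limit.** Number the nonempty cells and the functions $\alpha$. Up to level $j$, record the following data:

- the inclusions between cells;
- which ratios $\alpha/\alpha'$ are constant on which cells;
- which tuples $(V_1^\pm(h),\dots,V_j^\pm(h))$ and which unions $B_1(h,h'),\dots,B_j(h,h')$ occur.

There are finitely many possible records at each level. After a diagonal extraction, the record up to level $j$ is the same for all $i\ge j$. We may also assume that the indicator of each cell $U^i$ converges weak-$*$ to a function $\kappa_U$.

Let $\Omega=\Theta\times[0,1]$, where the second coordinate is uniform and independent of everything else. Cut each fibre $\{\theta\}\times[0,1]$ into nested intervals of lengths $\kappa_U(\theta)$. This realises the numbered cells as refining partitions $\mathcal P_j$ of $\Omega$ that do not depend on $i$. Write $\mathcal P_j(\omega)$ for the cell containing $\omega$.

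The bounds (2) hold on $\Omega$, because $\Pr[\theta\in B(\ell)]$ converges for each fixed choice $\ell\mapsto B(\ell)$ of a union of numbered cells. The bound (3) holds on $\Omega$ by Lemma 1(iii).

A statement about functions on $\Theta$ holds *on* a cell $U$ of $\Omega$ if it holds on $U^i$. It holds *near* $\omega$ if it holds on $\mathcal P_i(\omega)$.

**Attaching functions to samples.** The tuples $(V_1^\pm,\dots,V_j^\pm)$ that occur form a finitely branching tree, and $V_j^+$ decreases along branches. Fix a version of $\nu_\ell$ defined for all $k$-samples, and put $m(\ell)=\inf_j\max\nu_\ell(V_j^+)$. By König's lemma, some infinite branch has $\nu_\ell(V_j^+)\ge m(\ell)$ for all $j$. Let $(V_j^\pm(\ell))_j$ be the leftmost such branch. It depends measurably on $\ell$.

For each $i$, let $h_\ell$ be the first member of $\mathcal H$ that realises this branch up to level $i$. Put
$$D(\ell',\ell)=\operatorname{lt}(h_{\ell'}-h_\ell).$$
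An equality between two such functions persists when the arguments of both are swapped.

A *flag* is a tuple $\mathbf f=(\omega,x_1,\dots,x_k)$. It has a point $\omega$ and a sample $\ell$. Let $\mu$ be the uniform measure on flags, and let $Z$ be the set of flags with $\omega\in\bigcap_jV_j^+(\ell)$. By (3) and monotone convergence, $\mu(Z)\ge\varepsilon_0$.

Say that $\ell$ *vanishes* at $\omega$ if $\omega\in V_i^-(\ell)$, and is *visible* at $\omega$ if $\omega\notin V_i^+(\ell)$.

**Lemma 4.**

(i) If $\ell_1,\ell_2$ vanish at $\omega$ and $\ell'$ is visible at $\omega$, then $D(\ell',\ell_1)=D(\ell',\ell_2)\ne0$ near $\omega$.

(ii) For almost every flag in $Z$ and almost every $t\in F$, the sample $\ell$ vanishes at $\omega$ and $\ell+t$ is visible at $\omega$, for all large $i$.

(iii) For each $j$ there are $j^*\ge j$ and $E_j\subset\Omega$, of measure at most $2^{-j}$, with the following property for $i\ge j^*$ and $\omega\notin E_j$. If two functions are explained by $\mathcal A_j$ on $\mathcal P_j(\omega)$ and agree near $\omega$, then they agree on $\mathcal P_{j^*}(\omega)$.

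*Proof.* (i) At each point near $\omega$, some $h_0\in\Lambda_i$ satisfies $h_0\preceq h_{\ell'}$, and none satisfies $h_0\preceq h_{\ell_1}$. By transitivity, $h_{\ell'}\not\preceq h_{\ell_1}$. So (1) gives $D(\ell',\ell_1)=\operatorname{lt}h_{\ell'}\ne0$, and likewise for $\ell_2$.

(ii) Vanishing follows from the second bound in (2) and the Borel–Cantelli lemma. By the first bound, almost every $(k-1)$-sample $\lambda$ has $\nu_\lambda(\bigcap_jV_j^+(\ell'))=0$ for every $\ell'$. Take $\ell'=(\lambda,(x_k,y))$ and integrate over $x_k$ and $y\in F$. Fubini's theorem gives visibility.

(iii) Write the functions as $c\alpha$ and $c'\alpha'$. If they agree near $\omega$, then either $c=c'=0$ or $\alpha/\alpha'$ is constant on $\mathcal P_i(\omega)$. The set of $\omega$ for which $\alpha/\alpha'$ is constant on $\mathcal P_n(\omega)$ increases with $n$, and is the same for all $i\ge n$. Choose $j^*$ so that, for all pairs in $\mathcal A_j$ together, these sets gain measure at most $2^{-j}$ after level $j^*$. Let $E_j$ be the part gained. ∎

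**Three conventions.**

*High probability.* Our random shifts lie in $\mathcal O_\rho$, with $\rho\in|F^\times|$. An event has *high probability* if its failure probability tends to $0$ when we take $\limsup_{i\to\infty}$ and then let $\rho\to0$.

*Moves.* A *move* is an analytic family of local diffeomorphisms in the variables $(x_1,x_2,\dots,\theta)$ that is the identity when its parameters are $0$. It fixes the coordinate in $[0,1]$. Let $Z_0$ be a set of positive measure that is relatively compact in its domain. Small moves distort measure by a factor at most $2$. For fixed $j$, they send a uniform element of $Z_0$ into $Z_0$, without changing the cell $\mathcal P_j(\omega)$, with probability tending to $1$ as the parameters tend to $0$. To see this, approximate the relevant indicators in $L^1$ by continuous functions.

*Explained pairs.* We use the third bound in (2) in the following form.

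**(E)** Suppose that, given some auxiliary variables, $(\omega,x_1,\dots,x_{k'})$ has density at most $C$. Suppose that $\ell_1,\ell_2$ are determined by its $k'$-sample and the auxiliary variables. Then $D(\ell_1,\ell_2)$ is explained on $\mathcal P_j(\omega)$, except with probability at most $C2^{-j}$.

## Appendix C: Elimination at any place

*Proof of Proposition 1.* Suppose it fails, and apply Appendix B with $k'=k+1$. A tuple $(\omega,x_1,\dots,x_{k+1})$ gives two flags, by omitting $x_{k+1}$ or $x_k$. Call their samples $\ell$ and $\ell'$. By Cauchy–Schwarz, both flags lie in $Z$ on a set of measure at least $\mu(Z)^2$.

Since $k+1\le r$, Lemma 1(i) gives a part $Z_0$ of this set, of positive measure, that is relatively compact in a chart whose coordinates include all the $x_j$ and $y_j$. Adding $t$ to $y_{k+1}$ in this chart is a move. It fixes $\ell$ and replaces $\ell'$ by $\ell'+t$.

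Draw a tuple uniformly from $Z_0$, and independent uniform $t_1,t_2\in\mathcal O_\rho$. Let $\omega_1,\omega_2$ be the moved points, and put $\ell_1=\ell'+t_1$ and $\ell_2=\ell'+t_2$. By (E), we can fix $j$ so that each of $D(\ell_1,\ell)$, $D(\ell_2,\ell)$ and $D(\ell_1,\ell_2)$ is explained on $U=\mathcal P_j(\omega)$ with probability at least $0.9$.

With high probability, both moved tuples lie in $Z_0$ and $\omega_1,\omega_2\in U$. Lemma 4(i) and (ii) then give, with high probability,
$$D(\ell_2,\ell)=D(\ell_2,\ell_1)\ne0\ \text{ near }\omega_1,\qquad D(\ell_1,\ell)=D(\ell_1,\ell_2)\ne0\ \text{ near }\omega_2.\tag{4}$$
Note that $\ell_1$ and $\ell_2$ are independent and identically distributed given the original tuple.

*The case $K=\mathbb R$.* At a fixed point of $U^i$, the signs $D(\ell_1,\ell)$ and $D(\ell_2,\ell)$ agree with probability at least $1/3>0.3$. So with positive probability they agree, all three signs are constant on $U$, and (4) holds. Then $D(\ell_2,\ell_1)=D(\ell_1,\ell_2)\ne0$, which is impossible.

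*The case $K=\mathbb Q_q$.* With probability at least $0.81/|\mathcal A_j|$, the functions $D(\ell_1,\ell)$ and $D(\ell_2,\ell)$ are explained on $U$ by the same $\alpha$. The sign of $|h_{\ell_1}-h_\ell|-|h_{\ell_2}-h_\ell|$ is then constant on $U$. But by (4) it is negative near $\omega_1$ and positive near $\omega_2$. ∎

## Appendix D: Elimination at a different place

The hypothesis $K\ne F$ enters only through the following lemma. It says that no map between different completions is additive to leading order.

**Lemma 5.** Let $K\ne F$. There is $c>0$ such that, for every step function $\psi:F\to K$, every $\rho\in|F^\times|$ and independent uniform $b,t\in\mathcal O_\rho$,
$$\Pr\big[\operatorname{lt}(\psi(b+t)-\psi(b))=\operatorname{lt}\psi(t)\ne0\big]\le1-c.$$

*Proof.* Rescale so that $\rho=1$. Call $(b,t)$ good if the event holds, and let $\varepsilon$ be the probability that it fails.

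*The case $K=\mathbb R$.* Here $\mathcal O=\mathbb Z_p$ is a group. Let $b,b',b''$ be independent and uniform, and put $m(b)=\mathbb E_{b''}\operatorname{sgn}(\psi(b'')-\psi(b))$. Then $\mathbb E|m(b)-\mathbb E_t\operatorname{sgn}\psi(t)|\le2\varepsilon$, so $\mathbb E|m(b)-m(b')|\le4\varepsilon$.

On the other hand, $|m(b)-m(b')|$ is at least twice the probability that $\psi(b'')$ lies strictly between $\psi(b)$ and $\psi(b')$. The three values are distinct with probability at least $1-3\varepsilon$. By symmetry, $4\varepsilon\ge\frac23(1-3\varepsilon)$, so $\varepsilon\ge1/9$.

*The case $K=\mathbb Q_q$.* If $F=\mathbb Q_p$, put $I=I^+=\mathbb Z_p$ and $(n,n')=(q,1)$. If $F=\mathbb R$, put $I=[-\frac12,\frac12]$, $I^+=[0,\frac12]$ and $(n,n')=(13q,13q+1)$. Let $\beta$ be the mass of the largest atom of the law of $|\psi(t)|$, for $t$ uniform in $I$.

First take $b,t_1,t_2$ independent and uniform in $I^+$. The pairs $(b,t_1)$, $(b,t_2)$ and $(b+t_1,t_2-t_1)$ are all good with probability $1-O(\varepsilon)$. When they are, the ultrametric inequality forces two of $|\psi(t_1)|$, $|\psi(t_2)|$ and $|\psi(t_2-t_1)|$ to be equal. Each pair of these three arguments has density at most $4$ on $I^2$. Hence $12\beta\ge1-O(\varepsilon)$.

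Next take $b,t$ independent and uniform in $I$, and put $\tau=t/n'$. The pairs $(b,t)$, $(b,n\tau)$ and $(b+j\tau,\tau)$, for $0\le j<\max(n,n')$, are all good with probability $1-O_q(\varepsilon)$. When they are, every increment $\psi(b+(j+1)\tau)-\psi(b+j\tau)$ lies in $\psi(\tau)(1+q\mathbb Z_q)$. Since $q\mid n$ and $q\nmid n'$, summing the increments gives
$$|\psi(n\tau)|<|\psi(\tau)|=|\psi(t)|.$$
The laws of $n\tau$ and $t$ are within $1/27$ in total variation. So for every $z$,
$$\Pr[|\psi(t)|\le z]\le\Pr[|\psi(t)|<z]+\tfrac1{27}+O_q(\varepsilon).$$
Thus $\beta\le\frac1{27}+O_q(\varepsilon)$. The two bounds on $\beta$ keep $\varepsilon$ away from $0$. ∎

*Proof of Proposition 2.* Suppose it fails, and apply Appendix B with $k=k'=1$. Samples are now pairs $\ell=(x,y)$. We construct a function that violates Lemma 5.

**Step 1: coordinates.** Take $e$ from Lemma 1(ii), and put
$$\xi_a=\frac{g(x+ae,\theta)-g(x,\theta)}{a},\qquad\xi_0=\partial_eg(x,\theta).$$
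This is analytic in $(a,x,\theta)$. By Lemma 1(ii), there are $Z_0\subset Z$ of positive measure and $m-2$ coordinates $\zeta$ of $\theta$ such that, for all small $a$, the functions $(x,y,\xi_a,\zeta)$ form a chart on a fixed neighbourhood of the closure of $Z_0$.

We use two moves. The move $R_a$ adds $ae$ to $x$ and fixes $\omega$. It changes the sample to
$$\ell^a=(x+ae,\ y+a\xi_a).$$
The move $M_{a,b,\sigma}$ adds $(b,\sigma)$ to the coordinates $(y,\xi_a)$. Below, $\mathbf f$ is uniform in $Z_0$, with point $\omega$ and sample $\ell$. The shift $t$ is independent of $\mathbf f$ and uniform in $\mathcal O_\rho$.

**Step 2: changing the input.** Fix $L$. Let $a$ be independent of $(\mathbf f,t)$, with $|a|\le L\rho$. We claim that, with high probability,
$$D(\ell+t,\ell)=D(\ell^a+t,\ell^a)\ne0\quad\text{near }\omega.\tag{5}$$

Let $\mathbf f'=M_{a,t,0}\mathbf f$, with point $\omega'$. The flags $\mathbf f$, $R_a\mathbf f$, $\mathbf f'$ and $R_a\mathbf f'$ have samples $\ell$, $\ell^a$, $\ell+t$ and $\ell^a+t$. They lie in $Z$ with high probability, and each has an absolutely continuous law jointly with $t$. By Lemma 4(ii), with high probability:

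- $\ell+t$ and $\ell^a+t$ vanish at $\omega'$, and $\ell$ is visible there;
- $\ell$ and $\ell^a$ vanish at $\omega$, and $\ell^a+t$ is visible there.

Lemma 4(i) then gives
$$D(\ell+t,\ell)=D(\ell^a+t,\ell)\ \text{ near }\omega',\qquad D(\ell^a+t,\ell)=D(\ell^a+t,\ell^a)\ne0\ \text{ near }\omega.\tag{6}$$

It remains to carry the first equality from $\omega'$ to $\omega$. Fix a level $j$. By (E), $D(\ell+t,\ell)$ is explained on $\mathcal P_j(\omega)$ except with probability $O(2^{-j})$.

For the other function, write $\ell^a+t=(x+ae,y+t')$, where $t'=t+a\xi_a$. Since $\xi_a$ is bounded, the law of $t'$ given $(\mathbf f,a)$ has density $O_L(1)$ relative to the uniform law on a fixed ball of radius $O_L(\rho)$. At the cost of this factor, we may treat $t'$ as independent of $(\mathbf f,a)$. For fixed $(a,t')$, the pair of samples is determined by $\ell$. So (E) shows that $D(\ell^a+t,\ell)$ is explained on $\mathcal P_j(\omega)$ except with probability $O_L(2^{-j})$.

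Also, $\omega'\in E_j$ has probability $O(2^{-j})$, and $\mathcal P_{j^*}(\omega')=\mathcal P_{j^*}(\omega)$ with high probability. By Lemma 4(iii), the first equality of (6) holds near $\omega$ with limiting failure probability $O_L(2^{-j})$. Since $j$ is arbitrary, (5) follows.

**Step 3: changing the output.** Fix a level $j$ anew, and put $U=\mathcal P_{j^*}(\omega)$. Choose $\sigma\ne0$ so small that, for all sufficiently small $a$ and $b$, the flag $M_{a,b,\sigma}\mathbf f$ lies in $Z_0$ and has its point in $U$, except with probability $2^{-j}$.

Let $b$ be uniform in $\mathcal O_\rho$ and independent of $(\mathbf f,t)$. Put $a=-b/\sigma$ and $\tilde{\mathbf f}=M_{a,b,\sigma}\mathbf f$, with point $\tilde\omega$. The sample of $\tilde{\mathbf f}$ is $\ell+b$. The sample of $R_a\tilde{\mathbf f}$ is
$$\big(x+ae,\ y+b+a(\xi_a+\sigma)\big)=\ell^a.$$

Given $b$, the law of $\tilde{\mathbf f}$ restricted to $Z_0$ is at most twice that of $\mathbf f$, and $\tilde{\mathbf f}$ is independent of $t$. So Step 2, with $L=1/|\sigma|$, applies to both flags. The function $D(\ell^a+t,\ell^a)$ therefore agrees with $D(\ell+t,\ell)$ near $\omega$, and with $D(\ell+b+t,\ell+b)$ near $\tilde\omega$.

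Apply (E) to each of $\mathbf f$, $R_a\mathbf f$, $\tilde{\mathbf f}$ and $R_a\tilde{\mathbf f}$, for the pair formed by its own sample and the shift of that sample by $t$. The exceptional probability, including that of $\omega\in E_j$ or $\tilde\omega\in E_j$, is $O(2^{-j})$. The constant depends only on $Z_0$, and not on $\sigma$.

Lemma 4(iii) now extends both agreements to $U$. An explained function that is nonzero at one point of a cell is nonzero throughout it. So for small $\rho$ and then large $i$, with probability $1-O(2^{-j})$,
$$D(\ell+b+t,\ell+b)=D(\ell+t,\ell)\ne0\quad\text{on }U.\tag{7}$$

**Step 4: conclusion.** Choose $j$ so that the failure probability in (7) is less than the constant $c$ of Lemma 5. By Fubini's theorem, we can fix $\mathbf f$ so that this remains true over $(b,t)$ alone. Pick $\theta_U\in U^i$, and define the step function
$$\psi(b)=h_{\ell+b}(\theta_U)-h_\ell(\theta_U).$$
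By (7), $\operatorname{lt}(\psi(b+t)-\psi(b))=\operatorname{lt}\psi(t)\ne0$ with probability greater than $1-c$. This contradicts Lemma 5. ∎
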